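# On Weak Learning by Sigmoidal Feedforward Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a feedforward network can be trained on data which two sigmoidal hidden neurons classify perfectly. DasGupta and Hammer proved that a relative error below 1/2244 is NP-hard to achieve for this architecture, provided that the output weights are bounded and the outputs are separated from zero. We remove both provisos and replace 1/2244 by the optimal constant 1/2. Under randomized reductions the learner may also use a far larger network. It is hard to classify more than $|P|/2+|P|^\varepsilon$ points of the training set $P$ with any network of fixed polynomial size, arbitrary depth and arbitrary real weights in which at most $n^{1/2-\varepsilon}$ neurons read the $n$ inputs. For data classified with separation by $r$ hidden neurons, weak learning stays hard up to $n^{1-1/r-\varepsilon}$ such neurons.

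As a consequence, the minimum number of misclassifications is NP-hard to approximate within a factor $(1/2-\delta)|P|$, whereas the factor $|P|/2$ is trivial.

## 1 Introduction

Networks trained by gradient methods have continuous activation functions and unrestricted weights. They are usually larger than the data requires, and a fit to most of the examples is accepted. A hardness result is more informative if it survives all these freedoms. This paper gives such results for the smallest sigmoidal network with a nonlinear decision boundary.

In the *loading problem* we are given an architecture and a multiset $P$ of examples from $\mathbb Q^n\times\{0,1\}$, and we seek weights which classify them correctly. The fraction of correctly classified examples is the *success ratio*. Blum and Rivest [5] proved exact loading NP-hard for two hidden threshold nodes, and Bartlett and Ben-David [4] obtained inapproximability results for threshold networks. Šíma [18] and Hammer [11] treated two sigmoidal hidden nodes under side conditions on the output node.

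Our starting point is the theorem of DasGupta and Hammer [7, Theorem 9]: for two sigmoidal hidden nodes, it is NP-hard to approximate the optimal success ratio with relative error below 1/2244. There the output weights must be bounded by a constant, and an example counts as correct only if the activation of the output node is bounded away from zero. Their open questions include the complexity of general sigmoidal classifiers with one hidden layer, and the extension to other activation functions.

The closest later result is due to Khot and Saket [13]. Unless NP = RP, an intersection of two halfspaces cannot be learned with success ratio $1/2+\delta$ by a function of constantly many halfspaces. This covers the separated model of [7], in which each sigmoid can be replaced by a staircase with constantly many steps. That replacement fails for unrestricted sigmoidal networks, whose curved boundaries can distinguish arbitrarily close points. Hardness for arbitrary hypotheses is known when the target has a growing number of hidden nodes, under stronger assumptions (see [20]). For intersections of two halfspaces there is a learning algorithm with running time $2^{O(\sqrt n)}$ [15].

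The paper is arranged as follows. Section 2 fixes the model, and Section 3.1 gives a criterion under which a network cannot distinguish two nearby points. We then prove three results. In each, the learner has arbitrary real weights and need not separate its outputs.

- **Section 3.2.1.** Data loadable by two sigmoidal hidden nodes is hard to fit on more than $|P|/2+|P|^\varepsilon$ examples. This holds for networks of any fixed polynomial size and any depth with at most $n^{1/2-\varepsilon}$ nodes in the first layer. The reduction is randomized.
- **Section 3.2.2.** For networks of fixed size, success ratio $1$ versus $1/2+n^{-C}$ is NP-hard under a deterministic reduction. Hence the threshold for the relative error is exactly $1/2$.
- **Section 3.3.** Data loadable *with separation and bounded output weights* by $r\ge2$ hidden nodes is hard to fit with success ratio above $1/2+n^{-\varepsilon}$, even with $n^{1-1/r-\varepsilon}$ nodes in the first layer. The reduction is randomized. The case $r=2$ contains the setting of [7].

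Section 4 treats the failure ratio, and Section 5 lists open questions.

Several ingredients have earlier sources. Close pairs with opposite labels appear in [16, 13], and [13] also folds linear constraints into the input space. We use the curvature of the sigmoid to carry out the quadratic consistency test of [2]; see [3] for its squaring form and for tests on random sets of coordinates. Step (3) of Lemma 7 is a quantitative relative of the theorem that a locally linearly dependent space of operators contains an operator of small rank [6]. Section 3.2.2 uses moment matrices as in [10].

## 2 Model and Notation

A node of a feedforward net applies its activation function to an affine combination of inputs and earlier nodes. The output node uses the threshold function $H$, where $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise. We write $\mathrm{sgd}(x)=1/(1+e^{-x})$. An $(n,r,1)$-net has $n$ inputs and one hidden layer of $r$ nodes.

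**Definition 1** *An activation function is* admissible *if a fixed loop-free program computes it using real constants, $+,-,\times,/,\exp$, and branching on comparisons. Fix a finite set $\Gamma$ of admissible functions containing $H$ and $\mathrm{sgd}$. The* size *of a net is its number of nodes, not counting the inputs. Its* input width *is the number of nodes connected to an input. By $\mathcal N(k,S)$ we denote the functions $\mathbb R^n\to\{0,1\}$ computed by $\Gamma$-nets of input width at most $k$ and size at most $S$, with arbitrary real weights.*

For example, tanh, ReLU and the semilinear function are admissible. The input width of a layered net is the size of its first hidden layer. Every $h\in\mathcal N(k,S)$ has the form $h(x)=F(Wx)$ with $W\in\mathbb R^{k\times n}$.

We state hardness as a gap for the optimum value. A deterministic reduction from 3SAT then excludes a polynomial time learner with efficiently evaluable output unless P = NP. A randomized reduction does so unless NP ⊆ BPP, that is, unless NP = RP. All formulas are assumed to be sufficiently large.

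**Lemma 2** *(a) The VC dimension of $\mathcal N(k,S)$ is at most $D=\mathrm{poly}(n,S)$.*

*(b) There is a bound $B=2^{\mathrm{poly}(S)}$, independent of $n$, with the following property. For every $h\in\mathcal N(k,S)$ and all $x,y$, the function $\tau\mapsto h(x+\tau y)$ is constant on each interval left after removing at most $B$ points from $\mathbb R$.*

**Proof:** A program of the above kind with $p$ operations and $q$ real parameters defines a class of VC dimension $O(p^2q^2)$ ([12]; see [1, Theorem 8.14]). One program of length $\mathrm{poly}(n,S)$ computes all our nets: use the complete acyclic graph and let parameters select the activation functions. This proves (a).

On a line, $h$ is computed from $\tau$ by $p=O(S^2)$ operations. Fix one of the at most $2^p$ computation paths, and introduce a variable for each intermediate value. Express $z\ge0$ by $z=w^2$ and $z>0$ by $zw^2=1$. The values of $\tau$ following this path then form a projection of the solution set of a system of equations of bounded degree in $O(p)$ variables and their exponentials. By Khovanskii's theorem [14], such a set has $2^{O(p^2)}$ connected components. So the set of $\tau$ with output 1 is a union of $2^{O(p^2)}$ intervals. □

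## 3 Inapproximability of the Success Ratio

### 3.1 A General Criterion

Each reduction chooses a direction $\hat u\in\mathbb Q^n$ and a small rational $\eta>0$. The *pair at $x$* consists of the examples $(x+\eta\hat u;1)$ and $(x-\eta\hat u;0)$. A function *splits* the pair if it takes different values on the two points. If it splits $j$ out of $m$ pairs, it classifies at most $m+j$ of the $2m$ examples correctly.

Write $I_G=\{1/G,2/G,\dots,1\}$.

**Theorem 3** *Let $E:\mathbb R^d\to\mathbb R^n$ be affine with linear part $E'$, and let $h=F\circ W\in\mathcal N(k,S)$. Assume $W\hat u=WE'v$ for some $v\in\mathbb R^d$. Then, for $t$ uniform in $I_G^d$, the function $h$ splits the pair at $E(t)$ with probability at most*
$$2B\,(\eta\|v\|_1+d/G).$$

**Proof:** Put $g=h\circ E$. The pair is split exactly when $t$ lies in the Borel set
$$T=\{t: g(t+\eta v)\ne g(t-\eta v)\}.$$
We may assume $v\neq0$. By Lemma 2(b), each line parallel to $v$ meets $T$ in length at most $2B\eta\|v\|_2$. The projection of the unit cube onto $v^\perp$ has volume $\|v\|_1/\|v\|_2$. Hence $T\cap[0,1]^d$ has volume at most $2B\eta\|v\|_1$.

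Now round the coordinates of a uniform point of the cube up to $I_G$, one at a time. Along an axis-parallel line, membership in $T$ changes at no more than $2B$ points. So each rounding changes membership with probability at most $2B/G$. □

The next lemma is the usual double sampling argument.

**Lemma 4** *Draw $m$ pairs independently from a finitely supported distribution. With probability at least $1-2^{1-n}$, every $h\in\mathcal N(k,S)$ whose splitting probability is at most $1/(2m)$ splits fewer than $\lambda=D\log_2(4m+1)+n$ of them.*

**Proof:** Draw $m$ further pairs. If some $h$ violates the claim, then with probability at least $1/2$ it splits none of the new pairs. Exchange the $i$th old and new pairs with probability $1/2$, independently for each $i$. A fixed labeling of the $4m$ points then splits at least $\lambda$ old pairs and no new pair with probability at most $2^{-\lambda}$. By Sauer's lemma there are at most $(4m+1)^D$ labelings. □

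Our randomized reductions start from a gap for sparse solutions of linear equations. For such gaps in codes and lattices see [8] and the recent papers [9, 21]. We need the following particular form, which is proved in the appendix.

**Lemma 5** *For every $\zeta>0$, a randomized polynomial time algorithm maps a 3-CNF formula $\varphi$ to a rational subspace $X\subseteq\mathbb R^N$ with $N\ge|\varphi|$, a rational linear form $u$ on $X$, and a partition of the coordinates into at most $N^\zeta$ groups, such that:*

*(i) If $\varphi$ is satisfiable, then $X$ contains a 0/1 vector $x$ with $u(x)=1$ and exactly one 1 in each group.*

*(ii) Otherwise, with probability $1-o(1)$, every $x\in X$ with $u(x)=1$ has, within a single group, at least $N^{1-\zeta}$ entries of absolute value at least $\gamma=N^{-N-1}$.*

### 3.2 Application to the $(n,2,1)$-$\{\mathrm{sgd},H\}$-net

For a polynomial $\Delta$, let $\|\Delta\|$ be the maximum of $|\Delta|$ on the unit cube.

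**Definition 6** *A* matrix instance *is a rational space $\mathcal M$ of symmetric $N\times N$ matrices together with a rational linear form $u$ on $\mathcal M$.*

- *It is* positive *if $xx^T\in\mathcal M$ and $u(xx^T)=1$ for some $x\in\{0,1\}^N$.*
- *It is* $(k,\gamma)$-negative *if every $M\in\mathcal M$ with $u(M)=1$ has a diagonal $k\times k$ principal submatrix whose diagonal entries have absolute value at least $\gamma$.*

*A distribution on $[0,1]^Z$ is* $(\delta,\beta)$-spread *for degree $q$ if every polynomial $\Delta$ of degree at most $q$ satisfies $|\Delta|\ge\beta\|\Delta\|$ with probability at least $1-\delta$.*

Given a matrix instance and $k\le N$, fix a rational basis $M^{(1)},\dots,M^{(e)}$ of $\mathcal M$. Put $\Phi(Y)=(\langle M^{(i)},Y\rangle)_{i\le e}$, using the entrywise inner product. For $s\in[0,1]^N$, $A\in[0,1]^{N\times k}$ and $t\in\mathbb R^k$, define the following points of $\mathbb R^{N+e}$:
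$$E_{s,A}(t)=\Big(s+\theta At,\ \Phi\big(ss^T+2\theta\, s(At)^T\big)\Big),\qquad \hat u=\big(0,(u(M^{(i)}))_{i\le e}\big).$$
The parameters are
$$\theta=\frac{\delta\beta\gamma}{8Bk^6N^{k+2}},\qquad \eta=2\theta^2N^2k^2,\qquad G=\lceil 2Bk/\delta\rceil .$$

**Lemma 7** *(i) If the instance is positive, then any finite set of pairs at points $E_{s,A}(t)$ with $t\in[0,1]^k$ is loaded by an $(n,2,1)$-net with sigmoidal hidden nodes.*

*(ii) Suppose the instance is $(k,\gamma)$-negative. Draw $(s,A)$ from a distribution which is $(\delta,\beta)$-spread for degree $2k$, and independently draw $t$ uniformly from $I_G^k$. Then every $h\in\mathcal N(k,S)$ splits the pair at $E_{s,A}(t)$ with probability at most $3\delta$.*

**Proof:**

**(1) Positive instances.** Let $a$ be the inner product of the first $N$ inputs with $x$. Write $xx^T=\sum\lambda_iM^{(i)}$, and let $b$ be the inner product of the remaining inputs with $(\lambda_i)$. At $E_{s,A}(t)\pm\eta\hat u$ we have
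$$b-a^2=\pm\eta-\theta^2(x\cdot At)^2 .$$
Since $|x\cdot At|\le Nk$, this is positive on the positive example and negative on the negative one.

Let $\sigma=\mathrm{sgd}$, so that $\sigma'(1)>0>\sigma''(1)$, and put $\kappa=-\sigma''(1)/\sigma'(1)$. As $\rho\to0$, Taylor's formula gives
$$\sigma(1+\rho a)+\sigma(1-\rho a+\kappa\rho^2b)-2\sigma(1)=|\sigma''(1)|\,\rho^2(b-a^2)+o(\rho^2).$$
The left side is the activation of the output node of an $(n,2,1)$-net. For small $\rho$ it has the correct sign on all of the finitely many examples. This proves (i).

**(2) Normalization of the first layer.** Let $h=F\circ W$. We look for a short solution $v$ of $W\hat u=WE'_{s,A}v$. If $W\hat u=0$, take $v=0$. Assume from now on that $W\hat u\ne0$.

Row $i$ of $W$, for $0\le i<k$, determines a vector $\ell_i\in\mathbb R^N$ and a matrix $M_i\in\mathcal M$. The row maps $\hat u$ to $u(M_i)$, and it maps $E'_{s,A}v$ to $\theta\,g_i(s)\cdot Av$, where
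$$g_i(s)=\ell_i+2M_is .$$
Invertible row operations do not affect the equation for $v$. We may therefore assume $u(M_0)=1$ and $u(M_i)=0$ for $i\ge1$.

Reorder the rows so that $g_1,\dots,g_j$ form a basis of the span of $g_1,\dots,g_{k-1}$ over the field $\mathbb R(s)$. Among the $j\times j$ minors of $(g_1,\dots,g_j)$, let $Q$ maximize $\|Q\|$, and let $J$ be its set of coordinates. Rescale row 1 so that $\|Q\|=1$, and choose $s^*\in[0,1]^N$ with $|Q(s^*)|=1$. For $j=0$, take $Q=1$ and $J=\emptyset$.

**(3) A large minor.** For $l\notin J$, let $R_l$ be the minor of $(g_0,\dots,g_j)$ on the coordinates $J\cup\{l\}$. Put $\tau=\max_l\|R_l\|$. We claim
$$\tau\ge\gamma/(2k^3).\tag{$*$}$$

Near $s^*$ there are unique rational functions $c_1,\dots,c_j$ such that $f=g_0-\sum_{i=1}^j c_ig_i$ vanishes in the coordinates $J$. Its other coordinates are $\pm R_l/Q$. Markov's inequality states that $\|p'\|\le2q^2\|p\|$ for a polynomial $p$ of degree $q$ on $[0,1]$. With the quotient rule, it bounds every entry of the Jacobian of $f$ at $s^*$ by $4k^2\tau$.

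On the other hand, this Jacobian equals
$$2M-\sum_{i=1}^j g_i(s^*)\,\nabla c_i(s^*)^T,\qquad\text{where } M=M_0-\sum_{i=1}^jc_i(s^*)M_i .$$
We have $M\in\mathcal M$ and $u(M)=1$, so $M$ has a diagonal submatrix as in Definition 6. Since $j<k$, some vector $y$ with $\|y\|_\infty=1$ is supported on the $k$ indices of this submatrix and is orthogonal to all $\nabla c_i(s^*)$. Applying the Jacobian to $y$ gives
$$2\gamma\le\|2My\|_\infty\le4k^3\tau,$$
which proves $(*)$.

**(4) Solving for $v$.** Let $A_0,\dots,A_{k-1}$ be the columns of $A$, and put
$$\Delta(s,A)=\det\big(g_i(s)\cdot A_l\big)_{0\le i,l\le j}.$$
This polynomial has degree at most $2k$. Choosing unit vectors as columns shows $\|\Delta\|\ge\tau$. With probability at least $1-\delta$ we thus have $|\Delta(s,A)|\ge\beta\gamma/(2k^3)$. Fix such $s$ and $A$.

Let $v$ be the solution, supported on the first $j+1$ coordinates, of
$$\theta\,g_0(s)\cdot Av=1,\qquad g_i(s)\cdot Av=0\quad(1\le i\le j).$$
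The vectors $g_1(s),\dots,g_j(s)$ are independent, and all minors of order $j+1$ of $(g_1,\dots,g_{k-1})$ vanish identically. So $g_i(s)\cdot Av=0$ also holds for $i>j$, and $W\hat u=WE'_{s,A}v$.

By Cramer's rule, the nonzero entries of $\theta\Delta v$ are, up to sign, $j\times j$ minors of $(g_i(s)\cdot A_l)_{1\le i\le j,\,0\le l\le j}$. By the Cauchy–Binet formula and the normalization $\|Q\|=1$, these have absolute value at most $\binom Nj j!\le N^k$. Hence
$$\|v\|_1\le 2k^4N^k/(\theta\beta\gamma).$$
Theorem 3 and the choice of $\theta,\eta,G$ bound the splitting probability over $t$ by $2\delta$. □

**Lemma 8** *(a) The uniform distribution on $I_L^Z$ is $(qZ/L,\,(5L)^{-qZ})$-spread for degree $q$.*

*(b) Let $R=qZ^q+1$, $e_i=\sum_{j=0}^q i^jR^j$ and $q'=qe_Z$. For $y$ uniform in $I_L$, the distribution of $(y^{e_1},\dots,y^{e_Z})$ is $(q'/L,\,(5L)^{-q'}(Z+1)^{-q})$-spread for degree $q$.*

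**Proof:** Let $f\ne0$ be a univariate polynomial of degree at most $p$, and let $y^*\in\mathbb C$ with $|y^*|\le1$. Each root $z$ lies at distance less than $1/(2L)$ from at most one point of $I_L$. Every other $y\in I_L$ satisfies $|y^*-z|\le|y-z|+2\le5L|y-z|$. Therefore
$$|f(y)|\ge(5L)^{-p}|f(y^*)|$$
for all but $p$ points $y\in I_L$.

For (a), start at a maximizer of $|\Delta|$ and randomize its coordinates one at a time.

For (b), consider a sum of at most $q$ of the $e_i$. Its digits in base $R$ are the power sums of order $0,\dots,q$ of the indices, and these determine the multiset of indices. So the substitution merges no monomials of $\Delta$. The resulting polynomial has degree at most $q'$ and a coefficient of absolute value at least $(Z+1)^{-q}\|\Delta\|$. It attains at least this absolute value at some $y^*$ on the unit circle. □

#### 3.2.1 Networks of Polynomial Size

**Theorem 9** *For all $0<\varepsilon<1/2$ and $C\ge1$, a randomized polynomial time reduction maps a 3-CNF formula $\varphi$ to a training set $P$ in $\mathbb Q^n\times\{0,1\}$ with $|P|\ge n^C$, such that:*

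*(i) If $\varphi$ is satisfiable, then an $(n,2,1)$-net with sigmoidal hidden nodes classifies all of $P$ correctly.*

*(ii) Otherwise, with probability $1-o(1)$, no member of $\mathcal N(n^{1/2-\varepsilon},n^C)$ classifies more than $|P|/2+|P|^\varepsilon$ examples correctly. The same holds for every Boolean function of at most $n^C$ members of this class.*

**Proof:** Apply Lemma 5 with $\zeta=2\varepsilon$. Let $\mathcal M$ consist of the symmetric matrices $M$ whose diagonal lies in $X$ and which have $M_{cc'}=0$ for distinct $c,c'$ in the same group. Put $u(M)=u(\operatorname{diag}M)$. In case (i) of that lemma the instance is positive. In case (ii) it is $(k,\gamma)$-negative for $k=\lfloor N^{1-2\varepsilon}\rfloor$. Pad the examples with zeros to dimension $n=N^2\ge N+e$, so that $k=\lfloor n^{1/2-\varepsilon}\rfloor$.

Take $D$ and $B$ from Lemma 2 for $S=n^C$. Choose a constant $c\ge C$ such that $m=n^c$ satisfies
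$$n^C\big(D\log_2(4m+1)+n\big)\le m^\varepsilon .$$
Let $\delta=1/(6m)$, and use Lemma 8(a) with $Z=N(k+1)$, $q=2k$ and $L=qZ/\delta$. Let $P$ consist of $m$ independent pairs drawn as in Lemma 7(ii). All numbers have polynomially many bits.

Claim (i) is Lemma 7(i). In the negative case each net has splitting probability at most $3\delta=1/(2m)$, so Lemma 4 applies. A Boolean function of several nets splits a pair only if one of the nets does. Hence it splits at most $m^\varepsilon$ pairs. □

Step (1) of Lemma 7 needs only one point at which $\sigma$ is twice differentiable with $\sigma'\sigma''\ne0$. If $\sigma''>0$ there, reverse the sign of the output activation. So part (i) of this theorem and of the next holds for every such activation function, including tanh.

#### 3.2.2 Networks of Fixed Size

**Theorem 10** *For all constants $S$ and $C$, it is NP-hard under deterministic reductions to distinguish between the following two cases for a training set $P$:*

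*(i) An $(n,2,1)$-net with sigmoidal hidden nodes classifies all of $P$ correctly.*

*(ii) Every $\Gamma$-net of size at most $S$ has success ratio at most $1/2+n^{-C}$.*

**Proof:** Fix $k=2^p\ge S$, and let $\varphi$ be a 3-CNF formula. Index rows and columns by the partial assignments $\alpha$ to at most $3p$ variables, and let $1_\alpha$ be the indicator function of $\alpha$ on the Boolean cube. Consider the linear functionals $\Lambda$ on functions of degree at most $6p$ such that $\Lambda(1_\alpha)=0$ whenever $\alpha$ falsifies a clause. Let $\mathcal M$ consist of their matrices $(\Lambda(1_\alpha1_{\alpha'}))$, and put $u=\Lambda(1)$. If $\varphi$ is satisfiable, evaluation at a satisfying assignment shows that the instance is positive.

Suppose that $\varphi$ is unsatisfiable and $\Lambda(1)=1$. Let $\alpha$ assign at most $3(p-1)$ variables and satisfy $\Lambda(1_\alpha)\ne0$. Set the variable $z_i$ to true exactly when $\Lambda(z_i1_\alpha)/\Lambda(1_\alpha)>1/2$. This assignment falsifies some clause. The at most eight extensions $\alpha'$ of $\alpha$ to the variables of that clause have weights $\Lambda(1_{\alpha'})/\Lambda(1_\alpha)$, which sum to 1.

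At least two of these weights have absolute value at least $1/16$. Otherwise all extensions except one, say $\alpha'$, have total absolute weight below $7/16$. The rounded assignment then agrees with $\alpha'$ on the clause. So $\alpha'$ falsifies the clause and has weight zero, and the weights cannot sum to 1.

Branching $p$ times from the empty assignment gives $k$ pairwise inconsistent partial assignments with $|\Lambda(1_\alpha)|\ge16^{-p}$. Thus the instance is $(k,16^{-p})$-negative.

Put $n=N+e$ and $\delta=n^{-\lceil C\rceil}/2$. Use Lemma 8(b) with $Z=N(k+1)$, $q=2k$ and $L=q'/\delta$. Since $k$ and $B$ are constants, $q'$, $L$ and $G^k$ are polynomial. Let $P$ consist of all $LG^k$ pairs. Lemma 7 gives (i) in the positive case, and a success ratio of at most $(1+3\delta)/2$ in the negative case. □

**Corollary 11** *Fix $\delta>0$ and a layered architecture $(n,n_1,\dots,n_h,1)$ in which only $n$ varies, $n_1\ge2$, and the hidden nodes are sigmoidal. With unrestricted weights, approximating the optimal success ratio with relative error at most $1/2-\delta$ is NP-hard. Relative error $1/2$ is achievable in polynomial time.*

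**Proof:** Since sgd is strictly increasing, the additional layers can pass on the sign computed by an $(n,2,1)$-net. So Theorem 10 applies. The better of the two constant classifiers has success ratio at least $1/2$. □

### 3.3 Separation and More Hidden Nodes

The net of Lemma 7 has a very small output activation. We now return to the model of [7]. A net loads $P$ with *$\varepsilon_0$-separation* if the activation of its output node exceeds $\varepsilon_0$ on all positive examples and is below $-\varepsilon_0$ on all negative ones.

**Theorem 12** *Let $r\ge2$, $0<\varepsilon<1-1/r$, $C\ge1$ and $0<\varepsilon_0<1/2$. A randomized polynomial time reduction maps a 3-CNF formula $\varphi$ to a training set $P$ such that, with probability $1-o(1)$:*

*(i) If $\varphi$ is satisfiable, then an $(n,r,1)$-net with output weights 1 loads $P$ with $\varepsilon_0$-separation. Its hidden nodes may be chosen sigmoidal, semilinear or threshold.*

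*(ii) Otherwise, every member of $\mathcal N(n^{1-1/r-\varepsilon},n^C)$ has success ratio at most $1/2+n^{-\varepsilon}$.*

**Proof:**

**(1) The examples.** Apply Lemma 5 with $\zeta=\varepsilon/8$. Put $n=rN$ and $k=\lfloor n^{1-1/r-\varepsilon}\rfloor$. For a linear form $f$ on $X$, let $[f]\in\mathbb Q^N$ list its values on a fixed rational basis of $X$, padded with zeros. Every linear form on $\mathbb R^N$ acts as $[f]\mapsto f(w)$ for some $w\in X$, and every $w\in X$ arises in this way. Let $\pi_c$ be the $c$th coordinate form, and put $\hat u=([u],\dots,[u])$.

Let $\rho$ be a power of two within a factor two of $N^{-1/r-\varepsilon+2\zeta}$, and let $T=\lceil N^{1+\varepsilon+\zeta}\rceil$. Draw $T$ tuples $(Q_1,\dots,Q_r)$ of sets of coordinates, including each coordinate in each set independently with probability $\rho$. For each tuple, let
$$E(t)=\Big(\sum_{c\in Q_i}t_{ic}[\pi_c]\Big)_{i\le r},$$
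and put into $P$ the pairs at $E(t)$ for $m$ independent uniform grid points $t$. Here $m$ is a polynomial large enough that
$$D\log_2(4m+1)+n\le mn^{-\varepsilon}.$$
The numbers $\eta$ and $G$ have polynomially many bits and satisfy
$$2B(\eta r/\gamma+n/G)\le1/(2m).$$

**(2) Property (i).** Let $x$ be the vector of Lemma 5(i). The probability that, in some tuple, all $r$ sets meet the support of $x$ is at most
$$T(\rho N^\zeta)^r=O\big(N^{-(r-1)\varepsilon+(3r+1)\zeta}\big)=o(1).$$
Assume this does not happen, and let $a_i$ evaluate the $i$th block at $x$. On a positive example all $a_i$ are at least $\eta$. On a negative example some $a_i$ equals $-\eta$. For large $\lambda$, the output activation $\sum_i\sigma(\lambda a_i)-r+1/2$ gives $\varepsilon_0$-separation for each of the three choices of $\sigma$.

**(3) Few sets are bad.** Assume the conclusion of Lemma 5(ii). Call a set $Q$ *bad* for a subspace $Y\subseteq X$ if some $w\in Y$ has $u(w)=1$ and $|w_c|<\gamma$ for all $c\in Q$. We claim that, with probability $1-o(1)$, for every $i$ and every $Y$ of dimension at most $k$, fewer than $N$ of the $T$ sets $Q_i$ are bad.

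Witnesses $w$ for $N$ bad sets form the rows of an $N\times N$ matrix of rank at most $k$. Mark its entries of absolute value at least $\gamma$. The marking is determined by the signs of $N^2$ polynomials of degree 4 in the $2kN$ entries of a rank factorization. Any $p\ge l$ polynomials of degree $q$ in $l$ variables have at most $(O(qp/l))^l$ sign patterns [17]. So there are at most $N^{4kN}$ markings.

Each row has at least $N^{1-\zeta}$ marks, and the corresponding set avoids all of them. The claim therefore fails with probability at most
$$r\,T^N N^{4kN}\exp(-\rho N^{2-\zeta}).$$
This is $o(1)$, because $\rho N^{1-\zeta}=\Omega(kN^{\zeta})$.

**(4) Property (ii).** Let $h=F\circ W$. The $i$th blocks of the rows of $W$ span a subspace $Y_i\subseteq X$ of dimension at most $k$. For all but $rN$ tuples, no $Q_i$ is bad for $Y_i$. For such a tuple,
$$|u(w)|\le\gamma^{-1}\max_{c\in Q_i}|w_c|\qquad\text{for all } w\in Y_i .$$
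By the Hahn–Banach theorem, $u=\sum_{c\in Q_i}v_{ic}\pi_c$ on $Y_i$ with $\sum_c|v_{ic}|\le1/\gamma$. Thus $W\hat u=WE'v$ with $\|v\|_1\le r/\gamma$, and Theorem 3 bounds the splitting probability by $1/(2m)$.

Apply Lemma 4 to each of the $T$ tuples. With probability $1-o(1)$, every $h$ splits at most a fraction $rN/T+n^{-\varepsilon}\le2n^{-\varepsilon}$ of all pairs. □

The exponent tends to 1 as $r$ grows. At input width $n$, the first layer can retain the entire input.

## 4 Inapproximability of the Failure Ratio

Suppose that at least one misclassification is unavoidable. The *failure ratio* of a net is its number of misclassifications divided by the minimum possible number. For threshold nets, [7] proves NP-hardness for every constant factor. A constant classifier always achieves the factor $|P|/2$, and this is asymptotically optimal.

**Corollary 13** *For the architectures of Corollary 11 and every $\delta>0$, approximating the minimum number of misclassifications within a factor $(1/2-\delta)|P|$ is NP-hard. Under randomized reductions, the same holds with threshold hidden nodes.*

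**Proof:** Take the training set of Theorem 10 and add one of its points with the opposite label. In case (i) the minimum is exactly 1. In case (ii) it is $(1/2-o(1))|P|$ or more. For threshold nodes, use Theorem 12 with $r=2$. □

## 5 Conclusion and Open Problems

For every fixed layered sigmoidal architecture with at least two nodes in the first layer, efficient training cannot guarantee a constant advantage over a constant classifier unless P = NP. This holds even on perfectly loadable data. Under randomized reductions, it persists for polynomial size and arbitrary depth within our bounds on the input width. The following questions are not settled here.

1. Can the exponent $1/2$ in Theorem 9 be raised while the target keeps two hidden nodes?
2. Can Theorems 9 and 12 be derandomized?
3. The bit length of our examples is a polynomial which depends on the size allowed to the learner. What remains true for binary examples?

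## APPENDIX

**Proof of Lemma 5:** We use signed combinations of assignments and shrink the alphabet recursively, in the spirit of [8]. Cancellation is controlled by the unique neighbor argument for expander codes [19]. Notation is local to this appendix.

For a real function $\nu$ on a finite set and a map $f$, write $(f\nu)(y)=\sum_{f(x)=y}\nu(x)$. The *mass* of $\nu$ is the sum of its values, and $|\nu|$ is the size of its support.

**(1) Random hash functions.** Let $|U|\le KQ^c$ and $|V|\ge KQ$, where $c\ge1$ is a fixed integer, and put $d=40(c+1)$. With probability $1-O(1/Q)$, independent random maps $h_1,\dots,h_d:U\to V$ satisfy
$$\sum_j|h_j(S)|\ge\tfrac{39}{40}\,d\,|S|\qquad\text{for all } S\subseteq U \text{ with } |S|\le K.\tag{A}$$
Indeed, a fixed set of size $s$ has more than $ds/40$ repeated values with probability at most $2^{ds}(s/|V|)^{(c+1)s}$. There are at most $(e|U|/s)^s\le(e(|V|/s)^c)^s$ such sets. The total probability is at most $\sum_{s\ge1}(e2^d/Q)^s$.

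We also use the following fact, in which $S$ is the support of $\nu$:
$$|f(S)|\ge\tfrac34|S|\quad\Longrightarrow\quad|f\nu|\ge|\nu|/2.\tag{B}$$
It holds because at least $2|f(S)|-|S|$ points have exactly one preimage in $S$.

**(2) Hashing long words.** Let $F$ be the field with $2^{5a}$ elements, where $a$ is chosen in step (5). Apply step (1) with $K=Q=2^a$ and $c=4$ to obtain $d=200$ maps $h_j:F\to\{0,1\}^{2a}$. Assume that they satisfy (A).

Let $\ell$ be even with $5\ell/2\le|F|$, and put $\Sigma=F^\ell$. Define $H_j:\Sigma^2\to\Sigma$ as follows. Encode the $2\ell$ symbols by a Reed–Solomon code of length $5\ell/2$, apply $h_j$ to every symbol, and pack the resulting $5a\ell$ bits into $\ell$ symbols. We claim that, for every finite set $Z$ and every $\nu$ on $\Sigma^2\times Z$,
$$|\nu|\le2^a\quad\Longrightarrow\quad|\nu|\le2\max_j|(H_j\times\mathrm{id})\nu|.\tag{C}$$
In particular, such a $\nu$ vanishes if all its $d$ images vanish.

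Let $S\subseteq\Sigma^2$ with $|S|\le2^a$. At each position of the code, order the symbols occurring in the encodings of $S$ by decreasing frequency. Decode a hash value to the first symbol having this value under $h_j$. By (A), among the first $s$ symbols at most $s/40$ are decoded wrongly, on average over $j$. Summation by parts shows that, for uniform $x\in S$ and uniform $j$, each position is decoded wrongly with probability at most $1/40$.

With probability at least $3/4$, at most a tenth of the positions are wrong, and then the code recovers $x$. So the average of $|H_j(S)|$ over $j$ is at least $\frac34|S|$. Summing over the fibers above $Z$ and using (B) proves (C).

**(3) Diagrams.** A map between powers of $F$ is *elementary* if it is $\mathbb F_2$-linear, or if it applies an arbitrary function $F\to F$ at each position. A *diagram of length $b$* is a directed graph whose nodes carry sets $F^{b'}$ with $b'\le b$ and whose arrows carry elementary maps.

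A *solution* assigns to each node $v$ a real function $\mu_v$ on its set. These functions must have a common mass and satisfy $f\mu_v=\mu_{v'}$ for every arrow $f:v\to v'$. The solution is *$K$-sparse* if all $|\mu_v|\le K$. It is a *point solution* if every $\mu_v$ is the indicator function of one point.

The formula $\varphi$ gives a diagram with three nodes, whose length $b_0$ is the number of variables plus the number of clauses. The first node carries words $z$ with one symbol per variable, the first bit being its truth value. A linear map appends, for each clause, a symbol holding the truth values of its variables. A symbolwise map replaces each appended symbol by 0 if the clause is satisfied, and by 1 otherwise. A further arrow $z\mapsto(z,0)$ leads from the first node directly to the third.

A satisfying assignment gives a point solution. In any solution, comparing the two routes shows that every $z$ in the support at the first node satisfies $\varphi$. So an unsatisfiable formula admits no solution of mass 1.

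**(4) Shortening a diagram.** Let $b\ge180$. We transform a diagram of length $b$ into one of length at most $0.95b$ with these properties:

- The number of nodes and arrows grows by at most an absolute constant factor.
- A point solution of the old diagram gives one of the new diagram.
- If $2(dK)^3\le2^a$, then a $K$-sparse solution of the new diagram gives a $2K$-sparse solution of the old one with the same mass.

*Preparation.* Let $\ell=2\lceil b/10\rceil$ and pad all node sets to $\Sigma^5$. Arrows ignore the padding of their argument and pad their value with zeros. Deleting the padding turns a solution back into a solution without enlarging any support.

By inserting nodes, split each arrow into at most 25 elementary maps, each acting on at most two of the five blocks and leaving the others untouched. This is clear for symbolwise maps. A linear map becomes block upper triangular after ten invertible operations on pairs of block rows, since a matrix with twice as many rows as columns can be row reduced so that its lower half vanishes. A block triangular map is carried out in place by fifteen updates.

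*Construction.* For a two-element set $p\subset\{1,\dots,5\}$ and $j\le d$, let $\pi_{p,j}:\Sigma^5\to\Sigma^4$ replace the blocks in $p$ by their image under $H_j$. Replace each node $v$ by nodes $(v,p,j)$ carrying $\Sigma^4$.

For disjoint $p,q$ and all $j,l$, add a node carrying $\Sigma^3$. It receives an arrow from $(v,p,j)$ which hashes the blocks $q$ by $H_l$, and an arrow from $(v,q,l)$ which hashes the blocks $p$ by $H_j$. Each of these arrows is split into three elementary maps. The intermediate length is $9\ell/2\le0.9b+9\le0.95b$.

For an old arrow $f:v\to v'$, choose a pair $p$ of untouched blocks. Then $\pi_{p,j}\circ f=f'\circ\pi_{p,j}$ for an elementary map $f'$. Add the arrows $f':(v,p,j)\to(v',p,j)$ for all $j$. The first two properties are now immediate.

*Recovering a solution.* Take a $K$-sparse solution of the new diagram. Fix $v$, disjoint pairs $p,q$, and a value of the fifth block. Let $S\subseteq\Sigma^2$ consist of the values of the blocks $p$ which occur in the supports at the nodes $(v,q,l)$. Define $S'$ symmetrically. Both sets have size at most $dK$.

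The functions at the nodes $(v,p,j)$ form a matrix $\alpha$ with rows $[d]\times\Sigma$ and columns $S'$. Those at the nodes $(v,q,l)$ form a matrix $\beta$ with rows $S$ and columns $[d]\times\Sigma$. Let $A$ and $A'$ be the matrices of the map $\nu\mapsto(H_j\nu)_j$ on $\mathbb R^S$ and $\mathbb R^{S'}$. By (C), they have left inverses $A^+$ and $A'^+$.

The doubly hashed nodes enforce $\alpha A'^T=A\beta$. Hence the matrix $\nu=A^+\alpha=\beta(A'^+)^T$ satisfies
$$A\nu=\alpha,\qquad \nu A'^T=\beta .$$
At most $dK$ values of the fifth block give $\nu\ne0$. Collecting them, we obtain a function $\nu_{pq}$ on $\Sigma^5$ with $|\nu_{pq}|\le(dK)^3$. Its images under all $\pi_{p,j}$ and $\pi_{q,l}$ are the given functions.

If $q$ and $q'$ are both disjoint from $p$, then (C) applied to $\nu_{pq}-\nu_{pq'}$ shows that these two functions are equal. The disjointness graph on the pairs from $\{1,\dots,5\}$ is the Petersen graph, which is connected. So all $\nu_{pq}$ equal a single function $\nu_v$, and (C) improves its support bound to $|\nu_v|\le2K$.

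For an old arrow $f:v\to v'$, the functions $f\nu_v$ and $\nu_{v'}$ have the same images under the chosen maps $\pi_{p,j}$. They are equal by (C). This proves the third property.

**(5) Iteration.** After $L=O(\log b_0)$ rounds the length is at most 180. Let $M=b_0^{O(1)}$ bound $b_0$, $2d\,2^L$ and the final number of nodes. The exponent is absolute, and $M$ does not depend on $a$.

For an integer $R\ge M$, choose $a=\lceil10\log_2R\rceil$. Each final node set $\Sigma_v$ then has at most $R^{c_1}$ elements, where $c_1=10^4$. Moreover,
$$2(d\,2^L\cdot2MR)^3\le2R^9\le2^a .$$
So a $2MR$-sparse solution can be pulled back through all rounds. If $\varphi$ is unsatisfiable, every solution of the final diagram with nonzero mass therefore has a node with $|\mu_v|>2MR$.

**(6) Amplification.** Fix an integer $t\ge(c_1+2)/\zeta$. Put
$$d'=40(c_1+2),\qquad R=t(Md')^t,\qquad K=R^t,$$
and let $V=[R^{t+1}]$ be a set of *states*. Step (1), with $Q=R$ and $c=c_1+1$, gives maps $h'_1,\dots,h'_{d'}:V\times[R^{c_1}]\to V$. Assume that they satisfy (A), and regard each $\Sigma_v$ as a subset of $[R^{c_1}]$.

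A *history* $\omega$ is a sequence of fewer than $t$ pairs $(v,j)$, where $v$ is a node and $j\le d'$. The coordinates are $x(\omega,v,s,y)$ with $s\in V$ and $y\in\Sigma_v$. There is one group for each $(\omega,v)$. The space $X$ is defined by three conditions.

- For each $(\omega,s)$, the functions $x(\omega,v,s,\cdot)$ form a solution of the final diagram. Call its mass $m(\omega,s)$.
- For $s\ne1$ we have $m(\emptyset,s)=0$.
- If $\omega'$ is the history $\omega$ extended by $(v,j)$, then $m(\omega',\cdot)=h'_j\,x(\omega,v,\cdot,\cdot)$.

Put $u(x)=m(\emptyset,1)$. The form $u$ and all defining equations have coefficients in $\{0,\pm1\}$.

There are at most $R$ groups, and $R^{t+1}\le N\le R^{t+2+c_1}$. So the construction takes polynomial time, the number of groups is at most $N^\zeta$, and $K\ge N^{1-\zeta}$.

A point solution $(y_v)$ determines one state per history, by $s_\emptyset=1$ and $s_{\omega'}=h'_j(s_\omega,y_v)$. Setting $x(\omega,v,s_\omega,y_v)=1$ and all other coordinates to zero proves (i). This does not depend on (A).

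Now let $\varphi$ be unsatisfiable and $u(x)\ne0$. Suppose that every group has at most $K$ nonzero entries. We show by induction that, for each $i<t$, some history $\omega$ of length $i$ has at least $R^i$ states of nonzero mass. This holds for $i=0$. Given such an $\omega$, step (5) and averaging over the nodes yield a group $(\omega,v)$ with more than $2R^{i+1}$ nonzero entries. If $i<t-1$, then (A) and (B) give a $j$ which continues the induction. If $i=t-1$, this group has more than $K$ nonzero entries, a contradiction.

**(7) Size of the entries.** Let $\varphi$ be unsatisfiable, let $x\in X$ satisfy $u(x)=1$, and put $S=\{c:|x_c|\ge\gamma\}$. Suppose that $S$ has at most $K$ elements in each group. By step (6), $u$ vanishes on all vectors of $X$ supported on $S$. So $u$ is a linear combination of the defining equations and the coordinate forms outside $S$. By Cramer's rule, its coefficients can be chosen of absolute value at most $N!$. This gives
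$$1=u(x)<N\cdot N!\cdot\gamma\le1,$$
a contradiction. Both families of hash functions satisfy (A) with probability $1-o(1)$, so (ii) follows. □
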